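# Trading Time for Signal in Conditional Quantile Learning for Ultrahigh Dimensional Varying Coefficient Index Models with Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that one conditional quantile of a monotonically transformed response is an unknown Lipschitz function, with at most $k$ monotone pieces, of a varying coefficient index whose variation norm is at most $B$. The error density is bounded above and below near that quantile. The law of the covariates is arbitrary, and no marginal signal is assumed. For each odd $D\le B\{n/\log(np)\}^{1/2}$ we give a rank-based procedure with running time $(np)^{O(kD)}$ and error of order
$$\{B^{2k}\log(np)/(nD^{k-1})\}^{1/(2k+2)}.$$
With high probability it retains every covariate whose importance exceeds this order, and no inactive one. When $p\ge n^5$, low-degree and statistical query lower bounds match the estimation error up to constants, all the way from polynomial time to the minimax rate. They also match the screening threshold, except near the end of that range. For a fixed link and fixed $B$, polynomial time attains the minimax rate $(\log p/n)^{1/4}$ if the link has a Lipschitz derivative. A single V-shaped corner changes the best rate, in the sense of these lower bounds, to $(\log p/n)^{1/6}$. The upper bounds extend to independent right censoring with sufficient follow-up.

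*Key words:* Computational lower bound, conditional quantile, sure screening, survival analysis, varying coefficient model.

## 1 Introduction

Sure screening (Fan and Lv, 2008) has been developed for varying coefficient models by Fan, Ma and Dai (2014) and Liu, Li and Wu (2014), and for quantiles by He, Wang and Hong (2013). Xia, Li and Fu (2019) joined the two lines through the conditional quantile correlation. Their method tolerates heavy tails and censoring and is invariant under monotone transformations of the response.

Its guarantee assumes that each active covariate has a large marginal utility, and their own experiments show that this can fail. In their Cases (3c) and (3d) the error is multiplied by an index that changes sign, which puts a corner in the conditional quantile. Whenever the covariates of that index are active, their Table 2 reports a success rate of zero. This raises two questions. How strong must a covariate be if nothing is assumed about the design or the marginal signal? And does a corner create an intrinsic difficulty?

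We answer both for models with one index and a piecewise monotone link. The answer depends on the available computing time, and we determine that dependence. The lower bounds on time hold in two standard restricted models of computation. The minimax bounds are unconditional.

The closest earlier work is of two kinds. For arbitrary bounded designs, the Isotron learns a conditional mean with a *monotone* link (Kalai and Sastry, 2009; Kakade et al., 2011; Hu, Tian and Yang, 2024). For non-monotone links, sharp computational exponents are known under *Gaussian* designs (Damian et al., 2024), including sparse indices (Chen et al., 2026). Trade-offs between time and sample size of the form found here are known for sparse PCA and sparse tensor PCA (Ding et al., 2024; Choo and d'Orsi, 2021), again with Gaussian data. Our results show that, over the class considered, arbitrary dependence among the covariates costs no more than independent random signs. To our knowledge neither this trade-off under arbitrary designs nor the contrast between corners and smooth turning points has appeared in the literature.

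Several tools are borrowed. The fitting step is defensive forecasting (Vovk, Takemura and Shafer, 2005), with multiplicative weights over threshold tests as in Okoroafor, Kleinberg and Kim (2025). Globus-Harris et al. (2023) showed how tests on the level sets of a predictor can certify its accuracy. The utility follows the leave-one-covariate-out idea of Lei et al. (2018), and the lower bounds use moment matching as in Diakonikolas, Kane and Stewart (2017).

The new ingredient is the test function, a product of majority votes with one vote for each solution of $g(z)=v$. Sampling a vote from a convex combination is a device of Schapire et al. (1998). Here it amplifies the signal while keeping its sign exactly right at every covariate value, which is why no condition on the design is needed.

## 2 Conditional Quantile Learning

### 2.1 Model

We observe $3n$ independent copies of $(Y,W)$, where $W=(X_1,\ldots,X_p,T)$ and $n,p\ge2$. Fix $\tau\in(0,1)$ and put $\delta=\{\log(np)/n\}^{1/2}$. For a function $f$ on $\mathbb R$, let $\|f\|$ be $\sup|f|$ plus the total variation of $f$. We impose the following conditions.

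**(C1)** There is an increasing bijection $H$ from an open interval containing the values of $Y$ onto $\mathbb R$ such that $H(Y)=q(W)+\varepsilon$ and $P(\varepsilon\le0\mid W)=\tau$. On $[-1,1]$ the conditional law of $\varepsilon$ has a density between constants $c_1>0$ and $c_2$.

**(C2)** $\mathbb E|q(W)-g(m(W))|\le\delta$, where
$$m(W)=\sum_{j=0}^p\beta_j(T)f_j(X_j),\qquad X_0\equiv0,\quad f_0\equiv1.$$
The numbers $b_j=\|\beta_j\|\,\|f_j\|$ satisfy $\sum_jb_j\le B$, with $B\ge1$.

**(C3)** The link $g$ is 1-Lipschitz on $[-B,B]$. It is monotone on each piece of a partition $-B=a_0<\cdots<a_{k'}=B$ with $k'\le k$.

The functions $H,g,\beta_j,f_j$ are unknown. The error may depend on all covariates and need have no moments.

Let $F(\cdot\mid W)$ be the conditional distribution function of $Y$. We measure the error of a predictor $h$ and the importance of $X_j$ by
$$L(h)=\mathbb E\big|F(h(W)\mid W)-\tau\big|,\qquad \Delta_j=\inf\{L(h):h\text{ does not depend on }X_j\}.$$
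Neither involves $H$. Under (C1), $L(h)$ is within constant factors of $\mathbb E\min\{1,|H(h(W))-q(W)|\}$. The active set is $\mathcal M_*=\{j\ge1:b_j>0\}$.

**Example 1.** Consider $H(Y)=\sum_j\beta_j(T)X_j+\varepsilon$, the model in Example 2 of Xia, Li and Fu (2019). Here $k=1$. For covariates with uniformly exponential tails, let $f_j$ truncate at $\pm C\log n$. The tolerance in (C2) absorbs the truncation, and $B$ is of order $\log n\sum_j\|\beta_j\|$.

**Example 2.** The links $|z|$ and $z^2/(2B)$ both have $k=2$. The first is the shape produced by a symmetric error whose linear scale changes sign. We shall see that these two links have different polynomial-time rates.

### 2.2 Screening procedure

Choose an odd integer $D$, the computing budget, and put $\gamma=\sqrt D\,\delta$. Split the data into three samples of size $n$.

*Step 1: grids and tests.* Let $v_1<\cdots<v_N$ be the distinct responses in the first sample, and put $v_0=-\infty$ and $v_{N+1}=\infty$. Define the score
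$$\psi(Y,l)=\tau-I(Y\le v_l),\qquad l=0,\ldots,N+1.$$
Let $J$ be empty or a single index in $\{1,\ldots,p\}$. Let $\mathcal E_J$ consist of the following functions of $w=(x,t)$ and $l$:
$$\pm\{2I(t\ge t',\,x_j\ge x')-1\},\qquad \pm\{2I(l\ge l')-1\}.$$
Here $j\in\{0,\ldots,p\}\setminus J$ and $0\le l'\le N+1$, while $t'$ and $x'$ are $-\infty$ or first-sample values of $T$ and $X_j$.

A *vote* is a function $\mathrm{sign}(\chi_1+\cdots+\chi_D)$ with $\chi_1,\ldots,\chi_D\in\mathcal E_J$. The constant 1 is a vote. Let $\mathcal F_J$ consist of all functions
$$\phi(w,l)=\pm I(l'\le l\le l'')\times(\text{a product of }k\text{ votes}).$$
We extend $\psi$ and each $\phi$ from integers $l$ to real $u\in[0,N+1]$ by linear interpolation.

*Step 2: fitting.* Start from $K_0(\phi)=1$. For the observations $i=1,\ldots,n$ of the second sample, define
$$u_i(w)=\min\Big\{u:\sum_{\phi\in\mathcal F_J}K_{i-1}(\phi)\phi(w,u)\le0\Big\},$$
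with $u_i(w)=N+1$ if the set is empty. Then update
$$K_i(\phi)=K_{i-1}(\phi)\big\{1+\gamma\,\phi(W_i,u_i(W_i))\,\psi(Y_i,u_i(W_i))\big\}.$$
Round each $u_i(w)$ to a nearest integer, let $\widehat l_J(w)$ be the lower median of the results, and put $\widehat Q_J(w)=v_{\widehat l_J(w)}$. The quantile estimator is $\widehat Q=\widehat Q_\emptyset$.

*Step 3: screening.* Let $l_j^-(w)$ and $l_j^+(w)$ be the smaller and the larger of $\widehat l_\emptyset(w)$ and $\widehat l_{\{j\}}(w)$. On the third sample compute
$$\widehat u_j=\frac1n\sum_i\big\{\psi(Y_i,l_j^-(W_i))-\psi(Y_i,l_j^+(W_i))\big\},\qquad \widehat{\mathcal M}=\{j:\widehat u_j>\nu\}.$$
Thus $\widehat u_j$ is the fraction of responses that fall between the fits with and without $X_j$.

The procedure uses only ranks and takes $(np)^{O(kD)}$ arithmetic operations. Its inputs are $\tau,k,D$ and $\nu$.

### 2.3 Theoretical properties

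For an integer $r\ge1$ write
$$\epsilon_r(D)=\left\{\frac{B^{2r}\log(np)}{nD^{r-1}}\right\}^{1/(2r+2)}.$$
At $D=B/\delta$ this equals $(B\delta)^{1/2}$ for every $r$.

**Theorem 2.1 (Estimation).** *Suppose that (C1)–(C3) hold and that $D\le B/\delta$. Choose $r$ in any of the following ways:*

*(a) $r=k$;*

*(b) $r=2$, if every piece in (C3) has length at least $2B/\sqrt D$;*

*(c) $r=1$, if the condition in (b) holds and $g$ has a derivative that is Lipschitz with constant $2\sqrt D/B$.*

*There are $c,C>0$, depending only on $k,c_1,c_2$, such that $\epsilon_r(D)\le c$ implies*
$$P\{L(\widehat Q)\le C\epsilon_r(D)\}\ge1-C(np)^{-2}.$$

**Theorem 2.2 (Sure screening and model size).** *Under the same conditions, let $\nu\ge C\epsilon_r(D)$. With probability at least $1-C(np)^{-2}$,*
$$\{j:\Delta_j\ge2\nu\}\subset\widehat{\mathcal M}\subset\mathcal M_*,\qquad|\widehat{\mathcal M}|\le n/\log(np).$$
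*In particular, if $\min_{j\in\mathcal M_*}\Delta_j\ge2\nu$, then $\widehat{\mathcal M}=\mathcal M_*$ and every active covariate ranks above every inactive one.*

If $B$ and $g$ are fixed, case (b) applies with a constant $D$. Polynomial time then gives the rate $\{\log(np)/n\}^{1/6}$, whatever the number of pieces. The rate improves to $\{\log(np)/n\}^{1/4}$ if $g$ is monotone or has a Lipschitz derivative. For covariates of importance $n^{-\kappa}$, the corresponding dimension ranges are $\log(np)=o(n^{1-6\kappa})$ and $\log(np)=o(n^{1-4\kappa})$.

## 3 Extension to Censored Data

Now we observe $\widetilde Y=\min(Y,Z)$ and $I(Y\le Z)$ in place of $Y$. We add two conditions.

**(D1)** $Z$ is independent of $(Y,W)$ and has a continuous survival function $G$.

**(D2)** For a known $y_*$, we have $P(\widetilde Y>y_*)\ge c_3>0$, and $q(W)+1\le H(y_*)$ almost surely.

Let $\widehat G$ be the Kaplan–Meier estimator from the first sample. Form the grid from the first-sample values of $\widetilde Y$ that do not exceed $y_*$. For $1\le l\le N$ use the score $I(\widetilde Y>v_l)/\widehat G(v_l)-(1-\tau)$, and keep the values $\tau$ and $\tau-1$ at $l=0$ and $l=N+1$.

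**Theorem 3.1.** *Under the additional conditions (D1) and (D2), Theorems 2.1 and 2.2 hold for this procedure, with constants that also depend on $c_3$.*

## 4 Lower Bounds

In this section $n\to\infty$, $p\ge n^5$, and $A\ge1$ is an arbitrary constant. A *family* consists of a law $P_0$, under which $Y$ is independent of $W$, and laws $P_\theta$ with $\theta$ uniform on a finite set. Under all of them $X$ is uniform on $\{-1,1\}^p$ and $T$ is independent of $(Y,X)$. All satisfy (C1)–(C3) with $H$ the identity, $q=g(m)$, $c_1=c_0/2$ and $c_2=3c_0/2$, where $c_0=\min(\tau,1-\tau)/10$.

A family is *$\epsilon$-separated* if $L_0(h)+L_\theta(h)\ge\epsilon$ for all $h$ and $\theta$, where the subscript indicates the law. It *hides a covariate of importance $\epsilon$* if $\Delta_{j(\theta)}\ge\epsilon$ under $P_\theta$, with $j(\theta)$ uniform on $\{1,\ldots,\lfloor p/2\rfloor\}$. An estimator with error below $\epsilon/2$ distinguishes $P_0$ from $P_\theta$ in the first case. A selector with the guarantee of Theorem 2.2 at $2\nu\le\epsilon$ does so in the second.

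A family is *undetectable* if the total variation distance between $P_0^{3n}$ and the mixture of the $P_\theta^{3n}$ tends to zero. It is *$D$-hard* if both of the following hold.

**(H1)** *Low degree.* Let $\Psi$ be any sum of square integrable functions of at most $AD\log p$ observations each. Its mixture mean and null mean differ by $o(1)$ null standard deviations, uniformly in $\Psi$.

**(H2)** *Statistical queries.* Put $n'=n/(D\log p)$. An answer to a query $\chi(Y,W)\in[0,1]$ with mean $\mu$ is valid if its error is at most $\max[1/n',\{\mu(1-\mu)/n'\}^{1/2}]$. For any algorithm making $p^{AD}$ adaptive queries, with probability $1-o(1)$ the null means are all valid answers under $P_\theta$.

Property (H1) covers all polynomials of degree $AD\log p$, the usual proxy for time $p^{O(D)}$ (Kunisky, Wein and Bandeira, 2022). Property (H2) uses the oracle of Feldman et al. (2017), at the order of accuracy with which $n$ observations estimate $p^{O(D)}$ means simultaneously. Under (H2), a list of $o(p)$ covariates misses the hidden one with probability $1-o(1)$.

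**Theorem 4.1 (The trade-off is sharp).** *Fix $k$, and let $1\le D\le B/\delta$ and $\epsilon_k(D)\to0$. In each statement below, $c$ is a positive constant.*

*(i) There is a $D$-hard family that is $c\epsilon_k(D)$-separated.*

*(ii) If $D\le B\delta^{a-1}$ for a fixed $a>0$, there is a $D$-hard family that hides a covariate of importance $c\epsilon_k(D)$.*

*(iii) There is an undetectable family that is $c(B\delta)^{1/2}$-separated.*

Part (iii) and Theorem 2.1 show that the minimax estimation rate is $(B^2\log p/n)^{1/4}$ for every $k$. This is the rate for linear regression over an $\ell_1$ ball (Raskutti, Wainwright and Yu, 2011).

We say that $g$ has a *corner* at $z_*\in(-B,B)$ if its one-sided derivatives there are nonzero and of opposite signs.

**Theorem 4.2 (Fixed links).** *Fix $B$ and a link $g$ satisfying (C3), and let $\delta\to0$. The following families exist with this link, for some constant $c>0$.*

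*(i) If $g$ is not constant, there is an undetectable family that is $c\delta^{1/2}$-separated.*

*(ii) If $g$ has a corner and $1\le D\le B\delta^{a-1}$ for a fixed $a>0$, there is a $D$-hard family that is $c\epsilon_2(D)$-separated and hides a covariate of importance $c\epsilon_2(D)$.*

Table 1 collects the rates.

| Link | Polynomial time | Time $p^{O(D)}$ | Minimax |
|---|---|---|---|
| Worst case with $k$ pieces | $(\log p/n)^{1/(2k+2)}$ | $\epsilon_k(D)$ | $(\log p/n)^{1/4}$ |
| Fixed, with a corner | $(\log p/n)^{1/6}$ | $\epsilon_2(D)$ | $(\log p/n)^{1/4}$ |
| Fixed and nonconstant; monotone or with Lipschitz derivative | $(\log p/n)^{1/4}$ | $(\log p/n)^{1/4}$ | $(\log p/n)^{1/4}$ |

Table 1: Estimation rates for fixed $B$ and $p\ge n^5$. The two middle columns are optimal in the sense of (H1) and (H2), for the ranges of $D$ in the theorems.

These results have limits. The procedure is a theoretical benchmark and is far slower than marginal screening. The hard families contain many weak active covariates, so better thresholds may hold when all active covariates are strong. Cases (3c) and (3d) of Xia, Li and Fu (2019) motivate Theorem 4.2, but they have two indices and a vanishing scale, and so lie outside (C1)–(C3).

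## Appendix: proofs

For the upper bounds we treat complete and censored data together. Since only ranks are used, we take $H$ to be the identity. Write $\lambda=B/\sqrt D$ and $\epsilon_r=\epsilon_r(D)$. The assumption $D\le B/\delta$ gives
$$\epsilon_r^{r+1}=\lambda^r\gamma,\qquad\delta\le\gamma\le\epsilon_r\le\lambda,\qquad B\delta\le\epsilon_r^2.\tag{A.1}$$
Put $\mu(w,l)=\tau-F(v_l\mid w)$, interpolated linearly in $l$. By (C1), $\mu(w,l)$ has the sign of $q(w)-v_l$, and
$$c_1\min\{1,|q(w)-v_l|\}\le|\mu(w,l)|\le C\min\{1,|q(w)-v_l|\}.\tag{A.2}$$
We set $b_\emptyset=0$ and $b_{\{j\}}=b_j$. Constants $c,C$ may change from line to line.

### Appendix A: Some Properties of Votes and Links

**Lemma 1.** *Let $M(x)$ be the expected sign of a sum of $D$ independent signs with mean $x\in[-1,1]$. Then $M$ is odd and increasing, and $|M(x)|\ge0.4\min(1,\sqrt D|x|)$.*

**Proof of Lemma 1.** Write $D=2d+1$. Symmetry shows that $M$ is odd, and differentiating the binomial tail gives
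$$M'(x)=D\binom{2d}{d}4^{-d}(1-x^2)^d.$$
We have $\binom{2d}d4^{-d}\ge(2D)^{-1/2}$, and $(1-x^2)^d\ge e^{-1/2}$ when $x^2\le1/D$. Hence $M'\ge0.4\sqrt D$ on that range, and integration completes the proof. □

For $v\in[-\infty,\infty]$, let $\sigma_i(v)=1$ if $g(a_i)>v$ and $\sigma_i(v)=-1$ otherwise. The vector of these signs is constant on each of at most $k+2$ intervals of $v$.

Put $\mathcal I(v)=\{i:\sigma_{i-1}(v)\ne\sigma_i(v)\}$. For $i\in\mathcal I(v)$, let $z_i(v)$ be the smallest solution of $g(z)=v$ in $[a_{i-1},a_i]$. It is monotone in $v$.

**Lemma 2.** *Let $z\in[-B,B]$ and $g(z)\ne v$.*

*(i) $\sigma_{k'}(v)\prod_{i\in\mathcal I(v)}\{z-z_i(v)\}$ has the sign of $g(z)-v$.*

*(ii) In each case of Theorem 2.1,*
$$\Pi:=\prod_{i\in\mathcal I(v)}\min\{1,|z-z_i(v)|/\lambda\}\ \ge\ \min\{1,|g(z)-v|/\lambda\}^r.$$

**Proof of Lemma 2.** Let $z$ lie in piece $j$. Factors with $i<j$ are positive. Factors with $i>j$ are negative, and together with $\sigma_{k'}$ they have sign $\sigma_j$. If $j\notin\mathcal I(v)$, then $g(z)-v$ has sign $\sigma_j$ by monotonicity. If $j\in\mathcal I(v)$, it has sign $\sigma_j$ for $z>z_j$ and sign $-\sigma_j$ for $z<z_j$. This proves (i).

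The Lipschitz condition gives $|z-z_i|\ge|g(z)-v|$, which proves (ii) in case (a). In case (b), the interval $(z-\lambda,z+\lambda)$ meets at most two pieces, so at most two factors of $\Pi$ are below one.

In case (c) it remains to consider exactly two such factors, with roots $z'$ and $z''$. If $z'\ne z''$, the error bound for linear interpolation gives
$$|g(z)-v|\le\lambda^{-1}|z-z'||z-z''|=\lambda\Pi.$$
If $z'=z''$, this point is the common endpoint of two pieces at whose other endpoints $g>v$. It is a local minimum, so $g'(z')=0$, and Taylor's formula gives the same bound. □

### Appendix B: Some Technical Lemmas

Let $\Omega$ be the event, determined by the first sample, on which the following hold.

1. For the observed response and for each of $T,X_1,\ldots,X_p$, every interval containing no first-sample value has probability at most $4\delta^2$.
2. $|\psi|\le C$ and $|\mathbb E\{\psi(\cdot,l)\mid W\}-\mu(W,l)|\le C\delta$ for all $l$.

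**Lemma 3.** $P(\Omega^c)\le C(np)^{-2}$.

**Proof of Lemma 3.** By the quantile transform, the first statement fails for a given variable only if one of $n+1$ uniform spacings exceeds $4\delta^2$. This has probability at most $(n+1)(np)^{-4}$, and there are $p+2$ variables.

The second statement is immediate for complete data. For censored data, Bitouzé, Laurent and Massart (1999) proved that
$$P\Big\{\sqrt n\sup_yP(Y>y)|\widehat G(y)-G(y)|>x\Big\}\le2.5e^{-2x^2+C'x}$$
for an absolute constant $C'$. Take $x=2\sqrt n\delta$. Outside an event of probability $C(np)^{-2}$, we get $|\widehat G-G|\le2\delta/c_3$ on $(-\infty,y_*]$. There $G\ge c_3$, so the statement holds when $\delta$ is small. □

**Lemma 4.** *Suppose that $\Omega$ holds and $b_J\le\gamma$. There is a linear combination $\bar m$ of the indicators $I(t\ge t',x_j\ge x')$ used in $\mathcal E_J$, with absolute coefficients summing to at most $B$, that has the following property. Put $\bar q=g(\bar m)$. Let $v^-$ be the largest grid point strictly below $\min(q,\bar q)$, and $v^+$ the smallest strictly above $\max(q,\bar q)$. Then $e=\min(1,v^+-v^-)$ satisfies $\mathbb E\,e(W)\le C\gamma$.*

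**Proof of Lemma 4.** Delete from $m$ the term indexed by $J$, if any. Round each argument down to the nearest first-sample value, or to $-\infty$ if there is none, where we use the limit of the function. Call the result $\bar m$. Expanding each step function in its jumps gives the bound on the coefficients.

Each open cell between first-sample values has probability at most $4\delta^2$. Rounding therefore changes a function, in mean absolute value, by at most $4\delta^2$ times its total variation. By (C2) and (A.1),
$$\mathbb E|q-\bar q|\le\delta+b_J+CB\delta^2\le C\gamma.$$

Partition the range of $g$ into at most $8B+1$ intervals $I$ of length at most $1/4$. Let $\pi_I$ be the probability of $A_I=\{\bar q\in I,\ |q-\bar q|\le1/4\}$, and ignore those $I$ with $\pi_I=0$.

On $A_I$, the $1/2$-neighborhood of $I$ lies in $[q-1,q+1]$. By (C1), and (D1)–(D2) if there is censoring, a subinterval of that neighborhood of length $x$ has probability at least $c\pi_Ix$ for the observed response. If it contains no grid point, then $x\le C\delta^2/\pi_I$.

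Apply this to the gaps above $\max(q,\bar q)$ and below $\min(q,\bar q)$, each truncated at length $1/4$. It gives $e\le|q-\bar q|+C\delta^2/\pi_I$ on $A_I$. Outside all the $A_I$ we have $e\le4|q-\bar q|$. Hence $\mathbb Ee\le4\mathbb E|q-\bar q|+CB\delta^2\le C\gamma$. □

Below, $\mathbb E_*$ denotes the average over $i=1,\ldots,n$ and over an independent copy of $W$, with functions of $(w,u)$ evaluated at $(W,u_i(W))$.

**Lemma 5.** *Fix $J$ and a first sample in $\Omega$. With probability at least $1-(np)^{-3}$, every $\phi\in\mathcal F_J$ satisfies $\mathbb E_*(\phi\mu)\le C\gamma$.*

**Proof of Lemma 5.** Let $\xi_i=K_i(\phi)/K_{i-1}(\phi)-1$, so that $|\xi_i|\le C\gamma\le1/2$.

Consider the continuous function $\sum_\phi K_{i-1}(\phi)\phi(w,\cdot)$ at $u_i(w)$. It vanishes, or it is nonpositive and $u_i(w)=0$, or it is positive and $u_i(w)=N+1$. The score equals $\tau$ at $0$ and $\tau-1$ at $N+1$, so in each case the product with the score is nonpositive. Thus $\sum_\phi K_i(\phi)$ never increases, and $K_n(\phi)\le|\mathcal F_J|$.

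Let $\mathbb E_{i-1}$ denote expectation given the past. Since $(1+\xi)^{-1}\le1-\xi+2\xi^2$ for $|\xi|\le1/2$, the variable
$$K_n(\phi)^{-1}\exp\Big\{\sum_i\mathbb E_{i-1}(\xi_i-2\xi_i^2)\Big\}$$
is the last term of a supermartingale that starts at one. By Markov's inequality and a union bound, with the stated probability all $\phi$ satisfy
$$\sum_i\mathbb E_{i-1}\xi_i\le Cn\gamma^2+2\log|\mathcal F_J|+3\log(np)\le Cn\gamma^2.$$
Here we used $\log|\mathcal F_J|\le CD\log(np)=Cn\gamma^2$. Divide by $n\gamma$ and use the second statement in $\Omega$. □

The next two lemmas give the lower bounds. Let $\theta=(j_0,S)$, where $j_0\le\lfloor p/2\rfloor$ and $S$ is an $s$-subset of the indices above $\lfloor p/2\rfloor$. Write
$$U=s^{-1/2}\sum_{j\in S}X_j,\qquad R_\theta=\frac{dP_\theta}{dP_0}-1.$$
For an independent copy $\theta'$, put $V=|S\cap S'|$. Inner products are taken in $L^2(P_0)$, and $\zeta$ is a standard normal variable.

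**Lemma 6.** *Fix $r\ge1$, and let $\epsilon\to0$ and $s\to\infty$. Let $\varphi_n$ be 1-Lipschitz functions converging pointwise to a nonconstant $\varphi$, with $|\epsilon\varphi_n(z)|\le1$ for $|z|\le\sqrt s+1$. Consider either of two cases.*

*(α) $\mathbb E\{U^i\varphi_n(U)\}=0$ for $0\le i<r$. Put $\eta=0$.*

*(β) $\mathbb E\{\zeta^i\varphi(\zeta)\}=0$ for $0\le i<r$, and $\varphi$ is affine on a half-line but not on $\mathbb R$. Fix an integer $\bar r>r$ and a sufficiently small $\eta>0$.*

*For large $n$ there are $c\epsilon$-separated laws satisfying (C1), with quantiles $q_0=0$ and $q_\theta=\epsilon\varphi_n(U+\eta X_{j_0})$, such that*
$$|\langle R_\theta,R_{\theta'}\rangle|\le C\epsilon^2(V/s)^r+C\epsilon(V/s)^{\bar r}.\tag{A.3}$$
*In case (α) the last term is absent. In case (β), $\Delta_{j_0}\ge c\epsilon$.*

**Proof of Lemma 6.** We first find a weight $\rho=\rho(U,X_{j_0})\in[1/2,3/2]$ such that
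$$\mathbb E\{(\rho-1)U^i\mid X_{j_0}\}=0\ \ (i<\bar r),\qquad\mathbb E\{\rho q_\theta U^i\mid X_{j_0}\}=0\ \ (i<r).\tag{A.4}$$
In case (α) take $\rho\equiv1$.

In case (β), the functions $z^i$ $(i<\bar r)$ and $z^i\varphi(z)$ $(i<r)$ are linearly independent on a large interval $[-z_1,z_1]$. Indeed, suppose that $p_1+\varphi p_2=0$ there for polynomials $p_1,p_2$, and let $\ell$ be the affine function that agrees with $\varphi$ on a half-line. Then $p_1=-\ell p_2$, so $(\varphi-\ell)p_2=0$ and hence $p_2=p_1=0$.

For $b=\eta X_{j_0}$, let $\mathbf h(z)$ list the functions $z^i$ $(i<\bar r)$ and $z^i\varphi_n(z+b)$ $(i<r)$. Set
$$\rho=1+\mathbf a'\mathbf h(U)I(|U|\le z_1).$$
Then (A.4) is a linear system for $\mathbf a$ with matrix $\mathbb E\{\mathbf h\mathbf h'I(|U|\le z_1)\}$. Let $n\to\infty$ and then $\eta\to0$. By the central limit theorem and uniform integrability, the matrix tends to a nonsingular Gram matrix and the right side tends to zero. Hence $|\rho-1|\le1/2$ for small fixed $\eta$ and large $n$.

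Choose $\epsilon'=C\epsilon$ so that $|q_\theta|\le\epsilon'$ whenever $\rho\ne1$. Given $X$, let $Y$ have the density
$$\begin{cases}c_0\rho,&|y|\le\epsilon',\\ c_0,&\epsilon'<|y|\le2,\\ \tau-2c_0-c_0\epsilon'(\rho-1)-c_0\rho q_\theta,&-3\le y<-2,\\ 1-\tau-2c_0-c_0\epsilon'(\rho-1)+c_0\rho q_\theta,&2<y\le3.\end{cases}$$
This density is positive, integrates to one, has $\tau$th quantile $q_\theta$, and satisfies (C1). Define $P_0$ by the same formula with $\rho=1$ and $q_\theta=0$. Then
$$R_\theta=(\rho-1)\alpha_1(Y)+\rho q_\theta\alpha_2(Y),\qquad\mathbb E_0\alpha_1^2\le C\epsilon,\quad|\alpha_2|\le1.$$
The two terms have squared norms at most $C\epsilon$ and $C\epsilon^2$.

By symmetry, $R_\theta=\sum_{E\subset S}R^{(|E|)}(X_{j_0},Y)\prod_{j\in E}X_j$. Orthogonality of the monomials gives
$$|\langle R_\theta,R_{\theta'}\rangle|\le\sum_i\binom Vi\mathbb E_0(R^{(i)})^2\le\sum_i\Big(\frac Vs\Big)^i\binom si\mathbb E_0(R^{(i)})^2.$$
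The sum of all monomials of degree $i$ is a polynomial of degree $i$ in $U$. By (A.4), the first term of $R_\theta$ has no component of degree below $\bar r$, and the second has none below $r$. Parseval's identity now yields (A.3).

Finally, (A.2) gives $L_0(h)+L_\theta(h)\ge c\,\mathbb E|q_\theta|\ge c\epsilon$. In case (β), averaging (A.2) over the two values of $X_{j_0}$ gives
$$\Delta_{j_0}\ge c\epsilon\,\mathbb E|\varphi_n(U+\eta)-\varphi_n(U-\eta)|.$$
The expectation has a positive limit because $\varphi$ is not periodic. □

**Lemma 7.** *Fix $\bar r\ge1$. Suppose that $p\ge4s^4$ and that, with $x=V/D$,*
$$3n|\langle R_\theta,R_{\theta'}\rangle|\le\kappa_0D\log p\cdot\max(x,x^{\bar r}).\tag{A.5}$$
*If $\kappa_0$ is small enough in terms of $A$ and $\bar r$, the family is $D$-hard. If also $\bar r=1$, it is undetectable.*

**Proof of Lemma 7.** We have $P(V\ge j)\le\binom sj(2s/p)^j\le p^{-j/2}$. Choose $x_0\ge8(A+1)$ such that $A\bar r\log x+1\le x/4$ for all $x\ge x_0$, and let $\kappa_0\le x_0^{-\bar r}/4$.

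For (H1), put $d=AD\log p$. The likelihood ratio of the mixture is the average over $\theta$ of $\prod_i\{1+R_\theta(Y_i,W_i)\}$. Its projection onto the centered statistics in (H1) retains the products of between $1$ and $d$ factors $R_\theta$. The squared norm of this projection is
$$\mathbb E\sum_{1\le i\le d}\binom{3n}i\langle R_\theta,R_{\theta'}\rangle^i\le\mathbb E\sum_{1\le i\le d}\frac{y^i}{i!},$$
where $y$ is the right side of (A.5).

The last sum vanishes if $V=0$. If $x\le x_0$, it is at most $e^y\le p^{V/4}$. If $x>x_0$, put $t=x^{-\bar r}$. The sum is then at most
$$t^{-d}e^{ty}\le\exp\{(A\bar r\log x+1)D\log p\}\le p^{V/4}.$$
The squared norm is therefore at most $\sum_{j\ge1}p^{-j/4}\to0$, and (H1) follows from the Cauchy–Schwarz inequality. If $\bar r=1$, then $e^y\le p^{V/4}$ for every $V$, so the full chi-squared divergence tends to zero.

For (H2), fix a query $\chi$ with means $\mu_0$ and $\mu_\theta$. If $\mu_0$ is not a valid answer, then
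$$\mathrm{Var}_0\chi\le\mu_\theta(1-\mu_\theta)+|\mu_\theta-\mu_0|\le2n'\langle R_\theta,\chi\rangle^2.$$
Let $\Theta$ be the set of such $\theta$ for which $\langle R_\theta,\chi\rangle$ has a given sign, and suppose that it has probability $\pi>0$. Averaging over $\Theta$ and applying the Cauchy–Schwarz inequality gives
$$\frac12\le n'\,\mathbb E\{\langle R_\theta,R_{\theta'}\rangle\mid\theta,\theta'\in\Theta\}\le\frac14+\frac1{4\pi^2}\sum_{j>x_0D}j^{\bar r}p^{-j/2}.$$
For large $p$ this implies $\pi\le p^{-x_0D/8}\le p^{-(A+1)D}$.

Condition on the algorithm's random seed and run it with the null answers, which fixes its queries. A union bound over the queries and the two signs bounds the failure probability by $2p^{-D}$. □

### Appendix C: Proofs of Theorems 2.1–2.2, 3.1 and 4.1–4.2

**Proof of Theorem 2.1.** Work on $\Omega$ and on the events of Lemma 5 for all $p+1$ choices of $J$. Their intersection has probability at least $1-C(np)^{-2}$. We prove the stronger statement
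$$L(\widehat Q_J)\le C\epsilon_r\quad\text{whenever }b_J\le\gamma.\tag{A.6}$$

*Step 1. Construct a test function.* With $\bar m$ from Lemma 4, define
$$\Phi(w,l)=\sigma_{k'}(v_l)\prod_{i\in\mathcal I(v_l)}M\Big\{\frac{\bar m(w)-z_i(v_l)}{4B}\Big\},$$
and interpolate linearly in $l$.

Fix one of the at most $k+2$ ranges of $l$ on which the signs $\sigma_i(v_l)$ are constant. Extend $z_i(v_l)$ as a constant on each side of that range. Being monotone with values in $[-B,B]$, it is a combination of the indicators $I(l\ge l')$ with absolute coefficients summing to at most $3B$.

The convex hull of $\mathcal E_J$ is symmetric and contains all the indicators involved. Hence $(\bar m-z_i)/(4B)$ is the mean of a random element of $\mathcal E_J$. Draw $D$ such elements for each $i$, all independently, and form their votes. The expected product of the votes is the product that defines $\Phi$.

Thus $\Phi$ is a sum of at most $k+2$ members of the convex hull of $\mathcal F_J$, and Lemma 5 gives
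$$\mathbb E_*(\Phi\mu)\le C\gamma.\tag{A.7}$$

*Step 2. Bound $\Phi\mu$ from below.* Fix $(w,u)$, and let $l$ be the rounded value of $u$. With $e$ from Lemma 4, put
$$d=\min(1,|v_l-q|),\qquad d'=\max(d-e,0).$$
We claim that
$$\Phi(w,u)\mu(w,u)\ge c\,d'\min(1,d'/\lambda)^r-Ce.\tag{A.8}$$
If $u$ lies strictly between the indices of $v^-$ and $v^+$, then $d'=0$, $|\mu|\le Ce$ and $|\Phi|\le1$, so the claim holds.

Otherwise, the grid points indexed by $\lfloor u\rfloor$ and $\lceil u\rceil$ lie strictly on the same side of both $q$ and $\bar q$. By Lemmas 1 and 2(i), the values of $\Phi$ and $\mu$ at these two indices all have the same sign. The index $l$ has interpolation weight at least $1/2$, so
$$\Phi(w,u)\mu(w,u)\ge|\Phi(w,l)\mu(w,l)|/4.$$
Now $|\mu(w,l)|\ge c_1d$ by (A.2). Also $|\bar q-v_l|\ge d'$, so Lemmas 1 and 2(ii) give $|\Phi(w,l)|\ge10^{-k}\min(1,d'/\lambda)^r$. This proves (A.8).

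*Step 3. Deduce the rate.* By (A.7), (A.8) and Lemma 4,
$$\mathbb E_*\{d'\min(1,d'/\lambda)^r\}\le C\gamma.$$
Since $\epsilon_r\le\lambda$, we have pointwise
$$d\le e+\epsilon_r+(\lambda/\epsilon_r)^rd'\min(1,d'/\lambda)^r.$$
Together with (A.1), these give $\mathbb E_*d\le C\epsilon_r$.

At each $w$, at least half of the $n$ rounded predictions are at least as far from $q(w)$ as their median is. Hence $\mathbb E\min(1,|\widehat Q_J-q|)\le2\mathbb E_*d$, and (A.6) follows from (A.2). □

**Proof of Theorem 2.2.** Put $u_j^*=\mathbb E|F(\widehat Q\mid W)-F(\widehat Q_{\{j\}}\mid W)|$, with the fits held fixed. On $\Omega$, Hoeffding's inequality for the third sample gives $\max_j|\widehat u_j-u_j^*|\le C\delta$ with probability at least $1-(np)^{-2}$. Also $|u_j^*-L(\widehat Q_{\{j\}})|\le L(\widehat Q)$.

If the constant in the lower bound on $\nu$ is large enough, (A.6) therefore gives
$$|\widehat u_j-L(\widehat Q_{\{j\}})|\le\nu/2\quad\text{for all }j,$$
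and $L(\widehat Q_{\{j\}})\le\nu/2$ when $b_j\le\gamma$.

The fit $\widehat Q_{\{j\}}$ does not depend on $X_j$, so its error is at least $\Delta_j$. Hence $\Delta_j\ge2\nu$ implies $j\in\widehat{\mathcal M}$. Conversely, $j\in\widehat{\mathcal M}$ implies $b_j>\gamma$. There are at most $B/\gamma\le\delta^{-2}$ such indices, by (A.1). □

**Proof of Theorem 3.1.** Censoring enters only through Lemmas 3 and 4, which were proved for both kinds of data. The two preceding proofs apply unchanged. □

**Proofs of Theorems 4.1 and 4.2.** Take $r=k$ for Theorem 4.1(i)–(ii), $r=2$ for Theorem 4.2(ii), and $r=D=1$ for the two undetectability statements. Put
$$\epsilon=c_*\epsilon_r(D),\qquad s=\lfloor(B_0/\epsilon)^2\rfloor,$$
where $c_*$ is a small constant and $B_0$, chosen below, is a constant multiple of $B$.

*Step 1. Links for Theorem 4.1.* Take $B_0=B/6$ and consider
$$\varphi_n(z)=\alpha_0+\int_0^zP(t)e^{t^2/2}I(|t|\le1)\,dt,$$
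where $P$ is a monic polynomial of degree $r-1$. Every such function has at most $r$ monotone pieces.

The conditions $\mathbb E\{U^i\varphi_n(U)\}=0$ for $i<r$ form a square linear system for $\alpha_0$ and the lower coefficients of $P$. With $\zeta$ in place of $U$, Gaussian integration by parts reduces them to
$$\mathbb E\varphi(\zeta)=0,\qquad\int_{-1}^1P(t)t^i\,dt=0\quad(i\le r-2).$$
This system has a unique solution, with $P$ the monic Legendre polynomial. By the central limit theorem, the original system has a solution for large $s$, and it converges to that one.

Multiply by a fixed constant to make all the $\varphi_n$ 1-Lipschitz. They are uniformly bounded, and their limit is nonconstant and flat on $[1,\infty)$. Both cases of Lemma 6 apply.

Set $g(z)=\epsilon\varphi_n(z/\epsilon)$ and $m=\epsilon(U+\eta X_{j_0})$. Let $f_j$ truncate at $\pm1$, so that $\|f_j\|=3$. Then $\sum_jb_j\le3\epsilon(\sqrt s+1)\le B$. The null quantile $0$ is a value of $g$, so $P_0$ is also in the model.

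*Step 2. Links for Theorem 4.2.* For (i), choose $z_*\in(-B,B)$ with $g'(z_*)\ne0$. For (ii), let $z_*$ be the corner. Let $g_*$ vanish at zero and have slopes $g'(z_*-)$ and $g'(z_*+)$ on the two half-lines.

Take $z_0=0$ in (i). In (ii) the slopes have opposite signs, so we can choose $z_0$ with $\mathbb Eg_*'(z_0+\zeta)=0$. Extend $g$ as a constant on each side of $[-B,B]$, and put
$$y_n=\mathbb Eg\{z_*+\epsilon(z_0+U)\},\qquad\varphi_n(z)=\frac{g\{z_*+\epsilon(z_0+z)\}-y_n}{\epsilon}.$$
Then $\varphi_n(z)\to g_*(z_0+z)-\mathbb Eg_*(z_0+\zeta)$. Case (α) holds in (i). Case (β) holds in (ii), by Gaussian integration by parts.

Take $B_0=\min(1,B-|z_*|)/6$. For large $n$, this ensures that $|\epsilon\varphi_n|\le1$ on the required range and that $m=z_*+\epsilon(z_0+U+\eta X_{j_0})$ satisfies $\sum_jb_j\le B$. Add $y_n$ to the response under every law of Lemma 6. The quantile becomes $g(m)$ under $P_\theta$, and under $P_0$ it becomes $y_n$, which is a value of $g$.

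*Step 3. Hardness.* By (A.1), $s=O(B/\delta)=O(n)$, so $p\ge4s^4$ for large $n$. The definition of $\epsilon_r(D)$ gives
$$n\epsilon^2(D/s)^r\le Cc_*^{2r+2}D\log p,\tag{A.9}$$
with $C$ independent of $c_*$.

In case (α), (A.3) and (A.9) imply (A.5) with $\bar r=r$, and $\kappa_0$ is as small as we wish. Lemmas 6 and 7 then prove Theorem 4.1(i), Theorem 4.1(iii) and Theorem 4.2(i).

For the two remaining statements use case (β) with $\bar r=r+\lceil(r+1)/(2a)\rceil$. Since $D\le B\delta^{a-1}$, for small $c_*$ we have
$$D/s\le(\epsilon_r/\lambda)^2=(D\delta/B)^{2/(r+1)}\le\delta^{2a/(r+1)}.$$
Hence $(D/s)^{\bar r-r}\le\delta\le\epsilon$ for large $n$. The last term of (A.3) is then at most $C\epsilon^2(D/s)^r(V/D)^{\bar r}$, so (A.9) again gives (A.5). Lemmas 6 and 7 complete the proof. □
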